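# Capacity versus Path Efficiency of Well-Connected Sets with a Single Port

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well-connected set (WCS) models a parking or storage layout in which no parked robot blocks another. Guo and Yu measure such a layout by its capacity and by the efficiency of the paths from a port. We ask how much of one must be given up for the other on connected unweighted graphs with one port, and find a sharp threshold at half of the largest capacity. Let $n_c$ be the size of a largest WCS. For each $\varepsilon>0$, some WCS of size at least $(n_c-1)/2$ preserves distances from the port up to a factor $1+\varepsilon$ and an additive constant depending only on $\varepsilon$. No fraction above one half has this property. With any fixed fraction below one half, an additive detour of $O(\log n_c)$ suffices, and this order is optimal. For a fraction $1-\delta>1/2$, the best worst-case factor, allowing an additive constant, lies between $\frac1{4\delta}+\delta$ and $\frac1{4\delta}+4$. The lower bounds hold on planar graphs of maximum degree four.

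## I. Introduction

The designer of a parking garage wants many spots, each reachable while all the others are occupied. The designer also wants short trips from the entrance. These goals compete, because a direct lane uses space that could hold vehicles.

Guo and Yu [1] formalize the first goal by the *largest well-connected set* (LWCS), whose size we denote by $n_c$, and the second by the *path efficiency ratio* (PER). Their exact algorithm maximizes capacity and uses PER to break ties. This leaves a natural question: *how much capacity must be sacrificed to make the trips from a port short?*

We answer it in the worst case over connected unweighted graphs with one port. Let $\alpha^*(\delta)$ be the best stretch that can always be guaranteed, up to an additive constant, while keeping a fraction $1-\delta$ of the capacity. We prove that
$$\alpha^*(\delta)=1\quad\text{for }\delta\ge\tfrac12,\qquad \frac1{4\delta}+\delta\le\alpha^*(\delta)\le\frac1{4\delta}+4\quad\text{for }\delta<\tfrac12 .$$
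The lower bound exceeds $1$ for every $\delta<1/2$. So a fixed fraction above one half can force detours proportional to the distance traveled. For a fixed fraction below one half, we show that the optimal worst-case additive detour is only $\Theta(\log n_c)$. On bounded-degree graphs with $n_c\to\infty$, one half is also the exact threshold for guaranteeing $\mathrm{PER}\to1$.

**Related work.** WCSs originate in the well-formed infrastructures of Čáp et al. [2]. Up to one vertex, an LWCS has the size of the leaf set of a maximum leaf spanning tree. That problem has approximation algorithms with ratios $1/3$ [3], $1/2$ [4] and, in a recent preprint, slightly above $2/3$ [5]. These do not control distances.

The closest work allows no detour at all. Roy et al. [6] study the largest number of leaves of a shortest-path tree and show that it can fall arbitrarily far below the unconstrained maximum. Beisegel et al. [7] give graphs that have a spanning tree with $\Omega(|V|)$ leaves, while every breadth-first search (BFS) tree has $O(\sqrt{|V|})$. To our knowledge, no earlier result bounds the fraction of leaves lost when detours are allowed.

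Our question is a leaf analogue of the trade-off between weight and root stretch of Khuller, Raghavachari and Young [8]. Bounds with both a multiplicative and an additive term are familiar from spanners [9]. Work on connected dominating sets with routing constraints (see [10]) minimizes the number of unoccupied vertices, and a ratio for that objective gives none for capacity.

We borrow several standard devices: counting leaves through high-degree vertices of a forest [3]–[5], paying at most two leaves per exchanged edge (see, e.g., [11]), level shifting [12], union by size, and rounding a basic solution of a linear program.

**Organization.** Section II gives the definitions. Section III relates WCSs to trees and proves the lower bounds. Section IV gives the constructions. Section V applies them to PER and to robot routing, and Section VI concludes.

## II. Problem Formulation

Let $G(V,E)$ be a finite, simple, connected graph with $|V|\ge3$, and fix a *port* $r\in V$. We write $d_H$ for distance in a graph $H$ and call $h(v)=d_G(r,v)$ the *level* of $v$.

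**Definition (Well-Connected Set [1]).** A set $M\subseteq V$ is a WCS if $G-M$ is connected and any two vertices of $M$ are joined by a path whose interior avoids $M$.

A path whose interior avoids $M$ is a *well-connected path* (WCP). We write $d_w(u,v)$ for the length of a shortest WCP from $u$ to $v$.

**Definition (Path Efficiency Ratio [1]).** $\mathrm{PER}(M)=\sum_{v\in M}h(v)\big/\sum_{v\in M}d_w(r,v)$.

As in the experiments of [1], the port need not belong to $M$.

**Definition (Price of Capacity).** Let $0<\delta<1$. A WCS $M$ is *$\delta$-full* if $|M|\ge(1-\delta)(n_c-1)$. The number $\alpha^*(\delta)$ is the infimum of all $\alpha\ge1$ for which there is a constant $C$ such that every pair $(G,r)$ has a $\delta$-full WCS $M$ with
$$d_w(r,v)\le\alpha h(v)+C\qquad\text{for all }v\in M.\tag{1}$$

The term $-1$ accounts for the degenerate sets in Proposition III.1.

## III. Theoretic Study

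Let $\ell(T)$ be the number of leaves of a tree $T$, and let $\ell^*$ be its maximum over the spanning trees of $G$.

**Proposition III.1.** *The leaves of a spanning tree $T$ form a WCS with $d_w\le d_T$. Every WCS is either a closed neighborhood or the complement of a connected dominating set. Moreover, $n_c-1\le\ell^*\le n_c$.*

*Proof.* No path of $T$ has a leaf in its interior, which gives the first claim and $\ell^*\le n_c$.

Let $M$ be a WCS. If some $v\in M$ has no neighbor outside $M$, then all other vertices of $M$ are adjacent to $v$, so $M$ is its closed neighborhood. The star at $v$ then extends to a spanning tree with at least $|M|-1$ leaves. Otherwise $V-M$ is connected and dominating, and the vertices of $M$ can be attached as leaves to a spanning tree of $G-M$. ∎

Our first lower bound uses a fast lane that doubles as a row of parking spots.

**Theorem III.1 (Above half capacity).** *Let $0<\delta<1/2$ and $\sigma=1/2-\delta$. There are planar graphs $G_m$ of maximum degree at most four, with ports and with $n_c\to\infty$, such that:*

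*(a) if every $G_m$ has a $\delta$-full WCS satisfying (1) for fixed $\alpha\ge1$ and $C$, then $\alpha\ge\frac1{4\delta}+\delta$;*

*(b) for large $m$, every $\delta$-full WCS of $G_m$ has $\mathrm{PER}\le 8\delta/(8\delta+\sigma^3)$.*

*Proof.* Put $\beta=1/(2\delta)>1$. Take a path $v_0,\dots,v_m$, the *lane*, and a path $u_0,\dots,u_{\lfloor\beta m\rfloor}$, the *spine*. Add the edges $v_iu_{\lfloor\beta i\rfloor}$, and attach a pendant vertex to each $u_j$. Let $r=v_0$. Implicit constants below do not depend on $m$.

Let $U$ consist of the lane and pendant vertices. It is the leaf set of a spanning tree, and $(1+\beta)m+1\le|U|\le(1+\beta)m+2$. Let $M$ be $\delta$-full. For large $m$ we have $|M|>5$, so $V-M$ is a connected dominating set. It therefore contains all cut vertices, and $M\subseteq U$. If $M$ omits $x$ lane vertices and $y$ pendant vertices, then
$$x+y\le\delta(1+\beta)m+2=(1-\sigma)m+2.\tag{2}$$

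Give $v_i$ the position $p=i$, and give $u_j$ and its pendant vertex the position $p=j/\beta$. A lane edge changes the position by $1$, and any other edge by at most $1/\beta$. A WCP from $r$ uses at most $x+1$ lane edges. Hence
$$d_w(r,v)\ge\beta p(v)-(\beta-1)(x+1),\qquad h(v)\le p(v)+O(1).\tag{3}$$

(a) Let $p$ be the largest position in $M$. Then $y\ge m-p-1$. By (1) and (3), $(\beta-\alpha)p\le(\beta-1)x+O(1)$. Since $\alpha\ge1$, we obtain
$$(\beta-\alpha)m\le(\beta-1)(x+y)+O(1).$$
Using (2) and letting $m\to\infty$ gives $\alpha\ge\beta-(\beta-1)(1-\sigma)=\frac1{4\delta}+\delta$.

(b) By (2), at least $\beta(y+\sigma m/2)-O(1)$ pendant vertices have position at least $x+\sigma m/2$. At least $\beta\sigma m/2-O(1)$ of them lie in $M$. By (3), each of these satisfies $d_w(r,v)-h(v)\ge(\beta-1)\sigma m/2-O(1)$. Also $\sum_{v\in M}h(v)\le(1+\beta)m^2+O(m)$. Thus
$$\frac1{\mathrm{PER}(M)}\ge1+\frac{\beta(\beta-1)\sigma^2}{4(1+\beta)}-o(1).$$
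The claim follows from $\beta/(1+\beta)>1/2$ and $\beta-1=\sigma/\delta$. ∎

Next we show that no fixed positive fraction of the capacity can be guaranteed with a sublogarithmic additive detour.

**Theorem III.2 (Additive detours).** *For each integer $k\ge1$ there is a planar graph of maximum degree at most four, with $1+k2^{k+1}$ vertices and a port, with the following property. If $c\ge0$ is an integer and a WCS $M$ satisfies $d_w(r,v)\le h(v)+c$ for all $v\in M$, then $|M|\le9(c+1)n_c/k$.*

*Proof.* Create a vertex $x_s$ for each binary word $s$ of length at most $k$. The port corresponds to the empty word. For each word $s$ of length $i<k$, join $x_s$ to $x_{s0}$ and to $x_{s1}$ by two new paths of length $2^{k-i}$, the *rails*. Join the vertices at equal positive distance from $x_s$ on these rails by *rungs*. We regard $x_s$ as belonging to neither rail, so this *ladder* has $2^{k-i+1}$ vertices.

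Taking one rail and all rungs of each ladder gives a spanning tree. Hence
$$n_c\ge\sum_{i<k}2^i(2^{k-i}-1)\ge k2^{k-1}.$$

Descend from $r$, choosing a uniformly random rail in each ladder visited. Each rail is the unique shortest way from $x_s$ to its far end. A chosen rail that meets $M$ therefore adds at least one to the detour of every vertex in the ladders visited later. So at most $c+1$ chosen rails meet $M$.

In a ladder that meets $M$, the chosen rail meets $M$ with probability at least $1/2$. The expected number of visited ladders that meet $M$ is thus at most $2(c+1)$. The size of each ladder is $2^{k+1}$ times the probability of visiting it. Therefore $|M|\le1+2^{k+2}(c+1)\le9(c+1)n_c/k$. ∎

## IV. Algorithms for Finding Path-Efficient Well-Connected Sets

All constructions start from a spanning tree $T_0$ with many leaves and modify it. We track leaves by the *excess*
$$\operatorname{ex}(H)=\sum_v\max\{\deg_H(v)-2,\,0\}.$$
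A tree with at least one edge satisfies $\ell(T)=\operatorname{ex}(T)+2$. Adding an edge never lowers the excess. Deleting an edge lowers it by the number of its ends that had degree at least three.

### A. Cutting and Reconnecting

**Proposition IV.1.** *Let $X=\operatorname{ex}(T_0)$ and let $k\ge1$ be an integer. Then $T_0$ has a spanning subforest $F$ with $\operatorname{ex}(F)\ge(1-6/k)X$, with at most $4X$ non-isolated vertices, and with all components of diameter at most $2k-2$.*

*Proof.* Delete every edge whose two ends have degree at most two. This preserves the excess. For $j\ge3$ we have $j\le3(j-2)$ and $j+1\le4(j-2)$, so at most $3X$ edges and $4X$ non-isolated vertices remain. Root $T_0$, group the remaining edges by depth modulo $k$, and delete the smallest of the $k$ groups. The excess falls by at most $6X/k$, and each component has height at most $k-1$. ∎

**Proposition IV.2.** *Let $H$ be a spanning subgraph of $G$, and let $H_v$ be its component containing $v$. One can add edges, creating no new cycle, to obtain a connected graph $H^+$ such that*
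$$d_{H^+}(r,v)\le d_{H^+}(r,u)+1+\operatorname{diam}(H_v)$$
*for every $uv\in E$ with $v\notin H_r$.*

*Proof.* Repeatedly add an edge leaving the current component of $r$, choosing one whose inner end is nearest to $r$ in that component. Later additions do not change existing distances.

Suppose $H_v$ is attached by an edge with inner end $u_0$. The walk formed by a final shortest $r$–$u$ path and the edge $uv$ leaves what was then the component of $r$. By the choice of $u_0$, we have $d_{H^+}(r,u_0)\le d_{H^+}(r,u)$, and the claim follows. ∎

These two steps already give a bound with no additive term.

**Theorem IV.1.** *For $0<\delta<1$, every $(G,r)$ has a $\delta$-full WCS with $d_w(r,v)\le(13/\delta)\,h(v)$ for all $v\in V$.*

*Proof.* Take $\ell(T_0)=\ell^*$ and $k=\lceil6/\delta\rceil$. The tree $T=F^+$ has at least $(1-\delta)X+2\ge(1-\delta)\ell^*$ leaves. Induction on the level gives $d_T(r,v)\le(2k-1)h(v)$, and $2k-1\le13/\delta$. Apply Proposition III.1. ∎

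### B. One Destination

The sharp constants come from a problem with only two terminals.

**Definition (Admissible Pair).** Let $0<\delta<1$ and $\alpha\ge1$. The pair $(\delta,\alpha)$ is *admissible* if, for every connected graph $H$, spanning tree $T$ of $H$, and distinct vertices $a,a'$, there is a random spanning tree $T'$ of $H$ with
$$\mathbb E\,d_{T'}(a,a')\le\alpha\,d_H(a,a'),\qquad\mathbb E\,\ell(T')\ge(1-\delta)\ell(T)-1.$$

Mixing distributions shows that the admissible pairs form a convex set.

Given a shortest $a$–$a'$ path $P$, call a forest *anchored* if each of its components meets $P$. Call a leaf *outer* if it is not on $P$. The union of $P$ and an anchored spanning forest is connected. It has a spanning tree containing $P$, in which every outer leaf is still a leaf. Also, deleting edges destroys no outer leaf as long as the forest stays anchored.

**Proposition IV.3.** *The pair $(1/2,1)$ is admissible.*

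*Proof.* Choose a shortest $a$–$a'$ path $P$ containing as few leaves of $T$ as possible, and let $A$ be the set of those leaves. It suffices to find an anchored spanning subforest of $T$ with at least $\ell(T)/2-1$ outer leaves.

Root $T$ at $a$. While some vertex $x\notin P$ has degree two in the current forest and lies on a path of that forest between two vertices of $P$, delete the edge from $x$ to its parent. The forest stays anchored, and $x$ becomes an outer leaf.

Suppose $q$ components remain. For a component $\Gamma$, let $o_\Gamma$ count its outer leaves and let $k_\Gamma=|A\cap\Gamma|$. Then
$$\sum_\Gamma(o_\Gamma+k_\Gamma)\ge\ell(T)+q-1.\tag{4}$$
Each component not containing $a$ has $o_\Gamma\ge1$, because its top vertex is an outer leaf.

We claim that $\Gamma$ has an anchored spanning subforest with $o'_\Gamma$ outer leaves, where
$$2o'_\Gamma\ge o_\Gamma+k_\Gamma-1,\tag{5}$$
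with $-2$ in place of $-1$ if $a\in\Gamma$. Summing and using (4) gives $2\sum o'_\Gamma\ge\ell(T)-2$, as required.

If $k_\Gamma\le2$, then $\Gamma$ itself works. Otherwise, let $u$ and $v$ be the first and last vertices of $A\cap\Gamma$ along $P$, and let $Q$ be the $u$–$v$ path in $\Gamma$. Split $Q$ at its vertices on $P$ into *segments*. The other $k_\Gamma-2$ vertices of $A\cap\Gamma$ are leaves of $T$, so they are not on $Q$. Each of them therefore lies on $P$ strictly between the ends of some segment.

Consider such a segment, with ends $x,y$. It is longer than $d_H(x,y)$, since otherwise substituting it into $P$ would give a shortest path with fewer leaves of $T$. So it has more interior vertices than the $x$–$y$ subpath of $P$. Summing over these segments shows that $Q$ has at least $k_\Gamma-1$ vertices off $P$.

By the stopping rule, each such vertex $y$ has degree at least three in $\Gamma$. It thus has a *side branch*, meaning a component of $\Gamma-y$ disjoint from $Q$. A side branch that avoids $P$ contains an outer leaf, so at most $o_\Gamma$ of these vertices have one. Let $y_1,\dots,y_j$ be the others, in order along $Q$. Then $j\ge k_\Gamma-1-o_\Gamma$, and all side branches of each $y_i$ meet $P$.

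For each odd $i$, delete all edges at $y_i$ except one leading to a side branch. Every remaining portion of $Q$ contains $u$, or $v$, or a vertex $y_i$ still joined to a side branch. Hence the forest is anchored. It has at least $o_\Gamma+j/2$ outer leaves, which proves (5). ∎

**Proposition IV.4.** *The pair $(\delta,\,4+\frac1{4\delta})$ is admissible for every $0<\delta<1$.*

*Proof.* Let $P$ be a shortest $a$–$a'$ path, of length $m$. Let $K$ be the smallest subtree of $T$ containing $V(P)$. Its *nodes* are the vertices of $P$ and the vertices of degree at least three in $K$. As $K$ has at most $m+1$ leaves, there are at most $2m$ nodes. They divide $K$ into fewer than $2m$ paths, called *links*.

An interior vertex of a link is *bare* if it has degree two in $T$, and *loaded* otherwise. A link has type 0 if it has no bare vertex, type 2 if it has two adjacent bare vertices, and type 1 otherwise. On a link of type 1, the bare vertices outnumber the loaded ones by at most one. Let $L_i$ count the loaded vertices on links of type $i$. Each loaded vertex has its own branch outside $K$, so $L_0+L_1\le\ell(T)$.

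Obtain $F_1$ from $T$ by deleting an edge between two bare vertices in each link of type 2. This preserves the excess. Obtain $F_2$ from $F_1$ as follows. While a link of type 1 lies on a path of the current forest between two vertices of $P$, delete an edge at a bare vertex of that link. If there are $g$ such deletions, the excess falls by at most $g$.

For $i=1,2$, extend $F_i$ to a maximal forest in $F_i\cup P$, and then to a spanning tree $T_i$. The $a$–$a'$ path of $T_i$ consists of edges of $P$ and whole links. These links have type 0 or 1 when $i=1$, and type 0 when $i=2$.

Finally, deleting only the $g$ edges from $T$ leaves an anchored forest with at least $\ell(T)-(m+1)+g$ outer leaves. It gives a spanning tree $T_3\supseteq P$. We have the following upper bounds.

| Tree | $a$–$a'$ distance | Leaves lost |
|---|---|---|
| $T_1$ | $4m+L_0+2L_1$ | $0$ |
| $T_2$ | $2m+L_0$ | $g$ |
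| $T_3$ | $m$ | $m+1-g$ |

Say that a distribution *attains* $(x,y)$ if its expected distance is at most $4m+x$ and its expected loss is at most $y+1$. Put $s=L_0+2L_1$ and $t=L_0/2$, so that $s\ge2t$. Then $T_1$ attains $(s,0)$, the even mixture of $T_2$ and $T_3$ attains $(t,m/2)$, and $T_3$ attains $(0,m)$.

It remains to attain $x=m/(4\delta)$ with $y\le\delta(L_0+L_1)$. If $x\ge s$, use $T_1$. If $t\le x<s$, mixing the first two points gives
$$y=\frac{2\delta x(s-x)}{s-t}\le\frac{\delta s^2}{2(s-t)}\le\frac{\delta(s+2t)}2=\delta(L_0+L_1).$$
If $x<t$, mixing the last two gives $y=2\delta x(2t-x)/t\le2\delta t=\delta L_0$. ∎

### C. All Destinations

Treating each destination separately could charge the same leaves many times. We avoid this by merging routes that come close to each other, so that each part of $T_0$ is rebuilt for only one route.

> **Algorithm 1: Path-Efficient WCS**
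>
> 1. Cut $T_0$ into clusters and choose a sparse set of seeds.
> 2. Move tokens from the seeds toward $r$, merging nearby tokens.
> 3. Extract blocks from their trajectories, no two meeting the same cluster.
> 4. Rebuild the clusters along each block using an admissible pair.
> 5. Reconnect, and return the leaves of a BFS tree of the resulting graph.

**Theorem IV.2.** *Let $(\delta,\alpha)$ be admissible and $0<\varepsilon\le1$. There is $C=C(\alpha,\varepsilon)$ such that, for every $(G,r)$ and spanning tree $T_0$, some spanning tree $T$ satisfies $\ell(T)\ge(1-\delta-\varepsilon)\ell(T_0)$ and*
$$d_T(r,v)\le\alpha h(v)+\min\{\varepsilon h(v),\,C\log_2\ell(T_0)\}+C\qquad\text{for all }v\in V.$$

*Proof.* Put $k=\lceil18/\varepsilon\rceil$, $D=2k$ and $\tau=\lceil2D/\varepsilon\rceil$. Integers $B\ge b\ge4$, depending only on $\varepsilon$, are fixed in Step 5.

*Step 1: clusters and seeds.* Let $X$ and $F$ be as in Proposition IV.1. The components of $F$, including isolated vertices, are the *clusters*. They have diameter at most $D$. Call the non-isolated vertices *heavy*.

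Fix a BFS tree $S$ of $G$ rooted at $r$. A *descent* is a path in $S$ heading toward $r$. Group the heavy vertices by the number of heavy vertices on their descent to $r$, modulo $B$. The smallest of the $B$ groups is the set $Z$ of *seeds*. Then $|Z|\le4X/B$, and every descent with $B$ heavy vertices contains a seed.

*Step 2: tokens.* Process the levels $i$ in decreasing order, down to $0$. First create a token of mass one at each seed of level $i$. A token is *idle* if it has taken part in no merger at levels $i,\dots,i+\tau-1$.

While two idle tokens are within distance $2D$ in $G$, *merge* them. This removes the lighter token, with ties broken arbitrarily, and adds its mass to the other. Record a shortest path between their positions as a *hop*. When no merger is possible and $i>0$, move every remaining token to its parent in $S$. There are at most $|Z|$ mergers in total.

The trajectory of each token is a descent. A vertex on it is *calm* for that token if the token takes part in no merger within $\tau$ levels of that vertex. A *run* is a maximal calm subpath of a trajectory. There are at most $3|Z|$ runs. At most $2(2\tau+1)|Z|$ token–vertex pairs are not calm, so at most $12\tau|Z|$ trajectory edges lie outside the runs of their token.

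Call a family of paths *separated* if no cluster meets two of them. We claim that the runs are separated. Two runs of one token are more than $2\tau>D$ levels apart. Suppose instead that two different tokens have calm vertices in one cluster, at levels $i\ge i'$. Then $i-i'\le D\le\tau$. By calmness, both tokens are present and idle when merging ends at level $i'$. At that moment they are within distance $(i-i')+D\le2D$, a contradiction.

*Step 3: trunks and blocks.* To *$q$-split* a descent, keep an initial subpath until it has $q$ heavy vertices, skip the next $D+1$ edges, and repeat until the descent ends. Drop any kept path that has no edge. Splitting a separated family gives a separated family and makes at most $4X/q$ skips.

We $B$-split the runs into *trunks*, and $b$-split the trunks into *blocks*. There are at most $16X/B$ trunks and $20X/b$ blocks. The *connectors* are the edges of hops and, for each token, the edges of its trajectory outside its own blocks. Their number $N$ satisfies
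$$N\le(8D+48\tau)X/B+8(D+1)X/b.\tag{6}$$

For a descent $P$, let $Y(P)$ be the union of $P$ and the clusters that meet it. If $P$ has at most $q$ heavy vertices, then:

- **(Y1)** any two spanning trees of $Y(P)$ differ in excess by at most $2q$;
- **(Y2)** distances in a connected spanning subgraph of $Y(P)$ exceed those in $Y(P)$ by at most $2Dq$.

To see this, take each pair of successive visits of $P$ to one cluster, and join the two vertices both along $P$ and inside the cluster. This gives at most $q$ closed walks, each of length at most $2D$ because $P$ is a shortest path. Modulo two, these walks convert any cluster path between vertices of $P$ into a subpath of $P$. So they generate the cycle space of $Y(P)$.

A spanning tree thus omits at most $q$ edges of $Y(P)$, which gives (Y1). At most $2Dq$ edges lie on cycles, and a bridge on a path lies on every path with the same ends. This gives (Y2).

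*Step 4: rebuilding.* The graphs $Y(P)$ for distinct blocks $P$ are vertex-disjoint. Let $X_P$ be the total excess of the clusters meeting $P$. Extend those clusters to a spanning tree of $Y(P)$ and apply admissibility to the ends of $P$. We obtain a random spanning tree of $Y(P)$ with expected excess at least $(1-\delta)X_P-3$. The expected distance between the ends is at most $\alpha|P|$, where $|P|$ is the length of $P$.

Consider a trunk with $j$ blocks. Over all reweightings of their $j$ distributions, maximize the total expected excess, subject to the total expected distance being at most $\alpha\sum|P|$. Apart from nonnegativity, this linear program has $j$ equations and one inequality. A basic optimal solution has at most $j+1$ nonzero variables.

Thus at most one block receives two trees, and every other block receives one. In the exceptional block, take the tree with the shorter distance. The constraint still holds, and by (Y1) the excess falls by at most $2b$.

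Do this for every trunk, and replace the clusters of each block by its chosen tree. The result is a spanning forest $F'$ with
$$\operatorname{ex}(F')\ge(1-\delta)\operatorname{ex}(F)-60X/b-32bX/B.\tag{7}$$

*Step 5: counting leaves.* Let $H$ be $F'$ together with the connectors. Form $H^+$ by Proposition IV.2, and let $T$ be a BFS tree of $H^+$ from $r$. The tree $T$ omits at most $N$ edges of $H^+$, so $\operatorname{ex}(T)\ge\operatorname{ex}(F')-2N$.

We have $\operatorname{ex}(F)\ge(1-\varepsilon/3)X$. By (6) and (7), choosing first $b$ and then $B$ large enough gives $\operatorname{ex}(T)\ge(1-\delta-\varepsilon)X$. The bound on $\ell(T)$ follows.

*Step 6: distances.* Define
$$\psi(t)=\alpha t+2D\min\{1+t/\tau,\ \log_2\ell(T_0)\}.$$
Its slope lies between $1$ and $\alpha+1$. Since $2D/\tau\le\varepsilon$, it suffices to prove $d_{H^+}(r,v)\le\psi(h(v))+O(1)$, with constants depending only on $\alpha$ and $\varepsilon$.

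Call a vertex *exposed* if it is $r$, or if it lies on a token's trajectory and is not interior to a trunk of that token. From an exposed vertex $x\ne r$, follow its token. Whenever the current token is removed, cross the hop and follow the surviving token. This walk reaches $r$.

The two ends of a hop have the same level, so the walk uses $h(x)$ trajectory edges. Successive hops are at least $\tau$ levels apart. Each hop at least doubles the mass of the token followed, and masses are at most $|Z|\le\ell(T_0)$. The ends of a hop are not calm for the tokens involved, so each trunk followed is traversed from end to end. By Step 4, $H$ joins the ends of a trunk within $\alpha$ times its length. Hence
$$d_H(r,x)\le\psi(h(x))\qquad\text{for every exposed }x.\tag{8}$$

Let $R$ be the union of the clusters that contain $r$ or meet a trajectory or a hop, and let $v\in R$. Suppose first that the cluster of $v$ meets a trunk $P$ at a vertex $y$. Let $x$ be the end of $P$ nearer to $r$. The trunks are separated, so $H$ contains a connected spanning subgraph of $Y(P)$. By (8) and (Y2),
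$$d_H(r,v)\le\psi(h(x))+h(y)-h(x)+D+2DB\le\psi(h(v))+O(1).$$
Otherwise the cluster of $v$ is intact in $H$, and $v$ is within distance $3D$ in $H$ of an exposed vertex. Then (8) gives the same bound.

Every edge of $H$ outside $F$ lies on a trajectory or a hop. So $R$ is the vertex set of the component of $r$ in $H$, and all other components are clusters.

For $v\notin R$, let $x$ be its nearest ancestor in $S$ that lies in $R$. Since $Z\subseteq R$, the descent from $v$ has fewer than $B$ heavy vertices before $x$. Applying Proposition IV.2 along it gives
$$d_{H^+}(r,v)\le d_H(r,x)+h(v)-h(x)+DB\le\psi(h(v))+O(1).\qquad∎$$

We can now prove the main result.

**Theorem IV.3 (Capacity versus detour).**

*(a) For each $0<\varepsilon<1/2$ there is $C$ such that every $(G,r)$ has a WCS $M$ with $|M|\ge(\frac12-\varepsilon)(n_c-1)$ and*
$$d_w(r,v)\le h(v)+\min\{\varepsilon h(v),\,C\log_2n_c\}+C\qquad\text{for all }v\in V.$$

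*(b) If $1/2\le\delta<1$, then $\alpha^*(\delta)=1$.*

*(c) If $0<\delta<1/2$, then $1<\frac1{4\delta}+\delta\le\alpha^*(\delta)\le\frac1{4\delta}+4$.*

*Proof.* Apply Theorem IV.2 with $\ell(T_0)=\ell^*$, and use Proposition III.1. For (a), use the pair $(1/2,1)$.

For (b), let $\varepsilon\le1/4$. The pair $(\frac12-\varepsilon,\,1+16\varepsilon)$ is a convex combination of the admissible pairs $(1/2,1)$ and $(1/4,5)$. It yields $\alpha^*(\delta)\le1+17\varepsilon$. Let $\varepsilon\to0$.

For the upper bound in (c), use Proposition IV.4 with $\delta-\varepsilon$ in place of $\delta$, and let $\varepsilon\to0$. The lower bound is Theorem III.1(a). ∎

By Theorem III.2, the logarithm in (a) has the optimal order, even if $\frac12-\varepsilon$ is replaced by any smaller positive constant.

For fixed rational parameters, these constructions take polynomial time once $T_0$ is given. The path in Proposition IV.3 is found by dynamic programming over the shortest paths, and each distribution used has at most four trees. Starting from a tree with at least $\rho\ell^*$ leaves multiplies the capacity guarantees by $\rho$ and leaves the distance guarantees unchanged. Such a tree is computable in polynomial time for $\rho=1/2$ by [4], and for $\rho=2/3$ by [5].

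## V. Applications in Multi-Robot Navigation

We first express the results in terms of PER.

**Theorem V.1.** *Let $0<\delta<1$.*

*(a) Every $(G,r)$ has a $\delta$-full WCS with $\mathrm{PER}\ge\delta/13$.*

*(b) Fix $\Delta$ and $\eta>0$. If $G$ has maximum degree at most $\Delta$ and $n_c$ is sufficiently large in terms of $\delta,\Delta,\eta$, then for each port there is a $\delta$-full WCS with $\mathrm{PER}\ge1/\alpha^*(\delta)-\eta$.*

*Proof.* Part (a) follows from Theorem IV.1. For (b), take any $\alpha>\alpha^*(\delta)$ and a $\delta$-full WCS $M$ satisfying (1). Summing (1) gives $1/\mathrm{PER}(M)\le\alpha+C/\bar h$, where $\bar h$ is the mean level in $M$. At most $(\Delta+1)^t$ vertices have level at most $t$, so $\bar h\to\infty$ as $n_c\to\infty$. ∎

On bounded-degree graphs, including 4- and 8-connected grid maps with obstacles, a capacity of $(n_c-1)/2$ is therefore compatible with $\mathrm{PER}\to1$ as $n_c\to\infty$. By Theorem III.1(b), no larger fraction works for all graphs of maximum degree four. The same theorem shows that the order $\delta$ in (a) is optimal as $\delta\to0$. Since an LWCS is $\delta$-full for every $\delta$, even the best LWCS can have arbitrarily small PER. Using PER only to break ties thus gives no positive guarantee independent of the graph.

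The bounds also control travel between parking spots. Take $r$ to be a center of $G$, and let $\operatorname{rad}(G)$ be the radius. Our sets are leaf sets of trees, so any two of their vertices are joined by a WCP of length at most twice the depth of the tree.

Suppose that the starts and goals of $n$ robots are $2n$ distinct vertices of $M$, as in the middle phase of the planner UNPP of [1]. Moving the robots one at a time gives makespan at most $26\,n\operatorname{rad}(G)/\delta$ for the sets of Theorem IV.1. For those of Theorem IV.3(a), it gives at most $n\,(2\operatorname{rad}(G)+O_\varepsilon(\log n_c))$.

## VI. Conclusions

With one port, the trade-off between capacity and path efficiency changes at exactly half of the largest capacity. Below one half, a logarithmic additive detour suffices and is sometimes necessary. Above one half, the worst-case stretch exceeds one and equals $\frac1{4\delta}+O(1)$ when a fraction $\delta$ is given up.

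For $\delta<1/2$ we have determined $\alpha^*(\delta)$ only to within an additive four, and its exact value remains open. Our lower-bound graphs are not designed as grid maps, so that narrower class may have a higher threshold. It is also open whether one half remains the threshold when a single layout must serve several ports.
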